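# Curvature Corrected Navigation among Ellipsoids Can Require Uncomputably Large Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Paternain and Ribeiro proposed a Hessian correction of the Rimon–Koditschek gradient for reaching the minimum of a quadratic potential among disjoint ellipsoids. The dynamics have one tuning parameter, the gain. They are claimed to reach the target from almost every initial position once the gain exceeds a threshold given by the geometry. We show that in every dimension $n\ge19$ this guarantee can fail, and that no decidable condition characterizes when it holds. We construct a computable sequence of worlds with a fixed number of obstacles and uniform bounds on sizes, eccentricities and clearances. It is undecidable which of these worlds are navigated for all large gains, and also which are navigated for some gain. Among those navigated for all large gains, no computable function bounds the gain that is needed. The proof makes the agent run a counter machine for a number of steps proportional to the logarithm of the gain. The worlds are finely tuned, and we make no claim about generic worlds or lower dimensions.

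*Keywords:* Navigation functions; Obstacle avoidance; Gain tuning; Undecidability

## 1 Introduction

Convergence theorems for navigation functions usually say that, under a condition on the obstacles, every sufficiently large gain brings almost every initial position to the target. To use such a theorem one has to check the condition and compute the gain. In this paper we prove that, in dimension at least 19, no algorithm can do either task exactly for the curvature corrected dynamics of Kumar, Paternain and Ribeiro (2019), henceforth KPR.

The positive theory starts with Koditschek and Rimon (1990), who bound the gain needed in a sphere world in terms of its geometry. Filippidis and Kyriakopoulos (2012) and Paternain, Koditschek and Ribeiro (2018) treat obstacles that are sufficiently curved. KPR correct each gradient by an inverse Hessian and state a convergence theorem for ellipsoids of any eccentricity, with a threshold assembled from elementary geometric bounds. Their proof orders the obstacles so that none is visited twice. The first arXiv version of their paper already mentions, for an earlier variant of the dynamics, the danger of circling among obstacles that surround the target.

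Undecidability in dynamics has its own history. Piecewise affine maps simulate Turing machines (Moore, 1990; Koiran, Cosnard and Garzon, 1994), and their stability is undecidable (Blondel et al., 2001). Korda (2026) and Shevchenko, Liu and Liu (2026) prove undecidability of stability properties of polynomial vector fields. In these results the system can be designed freely. Closer to our setting are the billiards of Miranda and Ramos (2025) and the obliquely reflected motions of Gamarnik and Katz (2010). Both concern a prescribed initial state. The former use walls with infinitely many oscillations, and the latter use unbounded dimension.

Here the feedback law is given, the dimension is fixed, and the only freedom is to place disjoint ellipsoids. We must also control almost every initial position, at every large finite gain. We show that the set of gains that work can nevertheless follow the run of any counter machine, read on a logarithmic scale. We know of no earlier uncomputability result for the gain of a navigation law.

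We borrow the piecewise affine encoding of counters and the use of a scale variable from the works above. That small perturbations limit how long a simulation can last is also known (Asarin and Bouajjani, 2001). Our construction uses the error caused by a finite gain to start and time the computation.

Section 2 fixes the model and Section 3 states the results. Section 4 proves the main theorem, Section 5 derives its consequences, and Section 6 concludes.

## 2 Ellipsoidal Worlds, Gains, & Counter Machines

The target is the origin of $\mathbb R^n$ and the potential is $f_0(x)=\frac12\|x\|^2$. A *world* consists of a closed ball $\mathcal X$ centered at the target and finitely many pairwise disjoint ellipsoids in its interior, none containing the target:

$$\mathcal O_i=\{\beta_i\le0\},\qquad \beta_i(x)=\tfrac12(x-x_i)^\top A_i(x-x_i)-\tfrac12r_i^2 .$$

We normalize the smallest eigenvalue of $A_i$ to one, so that $r_i$ is the largest semiaxis. The free space is $\mathcal F=\mathcal X\setminus\bigcup_i\mathcal O_i$. With $\beta=\prod_i\beta_i$ and $\bar\beta_i=\prod_{l\ne i}\beta_l$, the dynamics of KPR are

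$$\dot x=-\beta\,x+\frac{f_0}{k}\sum_i\bar\beta_i\,(x-x_i).\tag{1}$$

A gain $k>0$ is *admissible* if $\mathcal F$ is forward invariant and almost every trajectory in $\mathcal F$ converges to the target. A world is *navigable* if all sufficiently large gains are admissible. Theorem 1 of KPR asserts that every world is navigable, under a general position assumption to which we return in Section 5.2.

### 2.1 Counter machines

A *machine* has states $0,\dots,J$, some of them *marked*, and three counters $\alpha_1,\alpha_2,\alpha_3\in\{0,1,\dots\}$. It starts in state $0$ with all counters zero and runs forever.

The current state and the set $Z$ of counters that are zero determine the next state and increments $d_i\in\{-1,0,1\}$, with $d_i\ge0$ for $i\in Z$. The input is an integer $N\ge1$, supplied as the capacity of the third counter:

$$\alpha_1\leftarrow\alpha_1+d_1,\qquad \alpha_2\leftarrow\alpha_2+d_2,\qquad \alpha_3\leftarrow\min(\alpha_3+d_3,N).$$

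*Step $j$ is marked* if the state after $j$ steps is marked.

## 3 Gains of Curvature Corrected Fields

**Theorem 1.** *Let $n\ge19$ and fix a machine. There are worlds $\mathcal W_1,\mathcal W_2,\dots$ in $\mathbb R^n$, a sequence $k_j=k_0B^j$ with $k_0>0$ and $B>1$, and an integer $j_0\ge1$, such that the following hold for the world $\mathcal W_N$ and the run on input $N$.*

1. *No gain $k\le k_0$ is admissible. If step $j$ is marked, no gain in $[k_j,k_{j+1}]$ is admissible. If also $j\ge j_0$, such a gain leaves $\mathcal F$ invariant but keeps a nonempty open set of initial positions bounded away from the target forever.*
2. *If $j\ge j_0$ and steps $j-1,j,j+1$ are unmarked, every gain in $[k_j,k_{j+1}]$ is admissible.*

*The worlds have the same workspace and the same number of obstacles. Their data $(A_i,x_i,r_i)$ are algebraic, are computable from $N$, and converge as $N\to\infty$ to the data of a world.*

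The last statement gives bounds on sizes, eccentricities and clearances that do not depend on $N$.

**Corollary 1.** *For every $n\ge19$ there is a sequence of worlds as in Theorem 1 with these properties.*

- *(a) From a Turing machine one can compute an index $N$ such that, if the machine never halts, $\mathcal W_N$ has no admissible gain. If it halts after $T$ steps, $\mathcal W_N$ is navigable but every admissible gain exceeds $k_0B^T$.*
- *(b) For every computable function $f$, some navigable $\mathcal W_N$ has no admissible gain below $f(N)$.*
- *(c) The set of $N$ for which $\mathcal W_N$ is navigable is $\Sigma^0_2$-complete. In particular, neither it nor its complement is recursively enumerable.*
- *(d) For some $N$, the admissible and the inadmissible gains are both unbounded.*

The proof of Theorem 1 has four parts.

- A thin obstacle deflects the agent by an explicit map, with an overshoot of order $k^{-2/3}$ (Section 4.1).
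- Twenty-four obstacles carry the agent around the target. Once per lap, a stack of further obstacles applies a piecewise affine map to its position (Sections 4.2–4.4).
- Almost every trajectory either follows such a loop closely forever or converges to the target (Section 4.5).
- One overshoot writes the initial configuration of the machine at scale $k^{-2/3}$. Each lap executes a step and enlarges the scale. At scale one the agent restarts the computation if the state is marked, and otherwise leaves the loop (Section 4.6).

## 4 Proof of Theorem 1

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. After the constants of Section 4.2, parameters are fixed in this order: $L$ large, $\Gamma$ large, $\omega$ small, $\sigma_0$ small, $\sigma/\sigma_0$ small. All are rational. The gain $k$ is then taken large. The input enters only through $2^{-N}\in[0,\frac12]$, and all estimates are uniform in it. The workspace does not appear in (1) and is chosen last.

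On $\partial\mathcal O_i$ we have $\dot\beta_i=f_0\bar\beta_ir_i^2/k>0$. A bounded trajectory that starts outside the obstacles therefore keeps a positive distance from them. We may divide (1) by $\beta$ and study

$$\dot x=-x+\sum_i\lambda_i\,(x-x_i),\qquad \lambda_i=\frac{\|x\|^2}{2k\beta_i}.\tag{2}$$

With our normalization, dilating a world about the target dilates the trajectories of (2).

### 4.1 Passing a thin obstacle

A *disc* is given by a point $c$, a linear form $\xi$ with $\xi(c)=1$, and a positive semidefinite quadratic form $Q$ with kernel $\mathbb Rc$. As a set it is $\{\xi=1,\ Q\le1\}$. Giving it *thickness* $\sigma\in(0,1)$ produces the ellipsoid

$$\frac{(\xi(x)-1)^2}{\sigma^2}+\frac{Q(x)}{1-\sigma^2}\le1,$$

which has center $c$. The *map* of the disc is

$$T(x)=x-\big(\xi(x)-\sqrt{Q(x)}\big)_+\,c .$$

It acts on rays from the target, and it does not change when the disc is dilated about the target.

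Fix a stopping level $\xi^-\in(0,1)$, and let $\xi(x)>1$ and $Q(x)>0$. The *ideal path* from $x$ heads for the target until $\xi=1$. If it lands on the disc, it slides straight away from $c$ to the rim. It then follows the ray of $T(x)$ down to $\xi=\xi^-$.

**Lemma 1.** *Each disc has a positive function $\kappa(x)$, homogeneous of degree one and continuous in $x$ and in the disc, with the following property. Consider finitely many disjoint discs, and a compact set of starting points whose ideal paths past one disc avoid the others. If all thicknesses are small enough and then $k$ is large enough, the trajectory from $x$ stays close to the ideal path. It reaches $\xi=\xi^-$ on the ray of $x-Sc+O(1/k)$, where $S\ge0$ and*

$$\xi(x)-\sqrt{Q(x)}+d\ \le\ S\ \le\ \big(\xi(x)-\sqrt{Q(x)}\big)_++5d,\qquad d=\kappa(x)\Big(\frac\sigma k\Big)^{2/3}.\tag{3}$$

*Here $\sigma$ is the thickness of the disc being passed. The constant in $O(1/k)$ may depend on the thicknesses.*

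*Proof.* See Appendix A. ∎

### 4.2 Encoding the machine

Let $\Lambda=1000(J+1)$ and $w=(p,s,a_1,a_2,a_3,q,h)\in\mathbb R^7$. At scale $s>0$, the ratio $q/s$ stores the state and $a_i/s$ stores $2^{-\alpha_i}$. The coordinate $p$ times a pause between runs, and $h$ records errors. Let $e_p,e_h$ be the corresponding unit vectors. The vector $e_0=(0,1,1,1,1,0,0)$ encodes the initial configuration.

For a level $\iota\in\{1,2\}$, a state $\mathsf q$ and $Z\subseteq\{1,2,3\}$, define the cone $\mathcal C_\iota(\mathsf q,Z)$ by

$$|p|\le2\iota s,\qquad |h|\le\iota s,\qquad |q-\mathsf qs|\le\tfrac{\iota s}{10},$$

$$|a_i-s|\le\tfrac{\iota s}{10}\quad(i\in Z),\qquad -\tfrac{\iota s}{10}\le a_i\le\tfrac s2+\tfrac{\iota s}{10}\quad(i\notin Z).$$

The *cells* of level $\iota$, and a map $F_0$ on them, are as follows. In the second row, $\mathsf q'$ and $d_i$ are the machine's response to $(\mathsf q,Z)$.

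| Cell | Definition | $F_0(w)\in\mathbb R^6$ |
|---|---|---|
| hold | $p\le2\iota$, and all other coordinates are at most $\iota p/10$ in modulus | $(p/\Lambda,0,0,0,0,0)$ |
| run | $w\in\mathcal C_\iota(\mathsf q,Z)$ and $s\le\iota/10$ | $\Lambda\,(0,s,2^{-d_1}a_1,2^{-d_2}a_2,2^{-d_3}a_3,\mathsf q's)$ |
| reset | $w\in\mathcal C_\iota(\mathsf q,Z)$, $\mathsf q$ is marked, and $1-\iota/10\le s\le6+\iota$ | $(1,0,0,0,0,0)$ |

Let $\mathcal G_\iota$ be the union of the cells of level $\iota$. Distinct cells of level 2 meet at most at the origin, so $F_0$ is continuous on $\mathcal G_2$. By triangulating, extend it to a continuous piecewise affine map on $\mathbb R^7$ with finitely many rational pieces. Replace its $s$-component by its positive part.

Let $\Delta(w)$ be the distance from $w$ to $\mathcal G_1$ in the maximum norm. It is also piecewise affine. Every nonzero point of a level 1 cell is interior to the corresponding level 2 cell, and near the origin the cells are cones. Hence there is a rational $\epsilon_0\in(0,\frac14)$ such that

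$$\Delta(w)\le\epsilon_0|w|\quad\Longrightarrow\quad w\in\mathcal G_2.\tag{4}$$

Since $|h|\le\max(|p|,|s|)$ on $\mathcal G_1$, we also have

$$2\Delta(w)\ge|h|-\max(|p|,|s|).\tag{5}$$

Define $F:\mathbb R^7\to\mathbb R^7$ as follows. Its first six coordinates are those of $F_0(w)$, with the output $a_3$ replaced by the maximum of the outputs $a_3$ and $2^{-N}s$. They are bounded by $C_1|w|$ for an integer $C_1$. Its last coordinate is $M\Delta(w)$, where

$$C_2=3(C_1+19),\qquad M=8C_2/\epsilon_0 .$$

Then $F(0)=0$, and the components $F^s$ and $F^h$ are nonnegative. Moreover $|F(w)|\ge c_1|w|$ for a constant $c_1>0$. This follows from the table on $\mathcal G_2$ and from (4) elsewhere.

### 4.3 Placing the obstacles

Write $x=(x^\parallel,x^z,x^v)\in\mathbb R^2\times\mathbb R^{n-3}\times\mathbb R$ and $x^\perp=(x^z,x^v)$. With polar coordinates $(\varrho,\phi)$ for $x^\parallel$, define linear forms

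$$\xi_j=\varrho\cos(\phi-15^\circ j),\qquad t_j=\varrho\sin(\phi-15^\circ j),\qquad y_j=2t_j-\xi_j .$$

On the planar ray $\phi=15^\circ j+45^\circ$,

$$\xi_j=y_j,\qquad \xi_{j+1}=\tfrac{\sqrt6}2\,y_j,\qquad y_{j+1}=\gamma y_j,\qquad \gamma=\sqrt2-\tfrac{\sqrt6}2\approx0.19 .\tag{6}$$

From now on $\xi=\xi_0$ and $y=(3+2\sqrt3)y_0$, so that $\xi=y$ when $\phi=30^\circ$. A ray with $y>0$ has coordinates $(\theta,z,v)$ defined by

$$\xi/y=1+\omega\theta,\qquad x^z/y=\omega z,\qquad x^v/y=\omega v .$$

We put $X=(\theta,z)$. The first seven entries of $z$ form $w$, and we regard $\mathbb R^7$ as a subspace of the $X$-space. Finally, $R=\gamma^{-24}$ and $b=2R-1$.

**Blades.** For $j=0,\dots,23$, the blade $D_j$ is the disc with linear form $\xi_j$, center $\{\xi_j=1,\ y_j=0,\ x^\perp=0\}$, and quadratic form

$$Q_j=(1-\nu_j^2)\,y_j^2+\|x^\perp\|^2,\qquad \nu_j=(3+2\sqrt3)\,\gamma^{-j}\omega .$$

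For $\omega=0$ it projects to the segment $\{\xi_j=1,\ 0\le t_j\le1\}$ tangent to the unit circle. These segments are disjoint, because $t_j=-t_l\ne0$ where two tangent lines meet. The ray in (6) passes through the outer tip of $D_j$, and the next blade it meets toward the target is $D_{j+1}$.

The blades miss the box

$$\mathcal B=\{1.01\le\xi\le1.1,\ |y|\le2\xi\}.$$

Indeed, $0.345<t_0/\xi<0.655$ on $\mathcal B$, so $19^\circ<\phi<34^\circ$. Only $D_{23},D_0,D_1,D_2$ reach these angles, and on $\mathcal B$ we have $\xi_{23}<1$ and $\xi_0,\xi_1,\xi_2>1$. All these separations persist for small $\omega$.

**Lemma 2.** *On bounded sets and for small $\omega$, the maps of $D_0,\dots,D_{23}$, applied in order, send $(\theta,z,v)$ to*

$$(0,Rz,Rv)+O\big(\omega(|z|^2+|v^2-1|)\big).$$

*Proof.* Represent the ray by its point with $y=1$. The map of $D_j$ keeps $y_j$ and $x^\perp$ and lowers $\xi_j$ to $\sqrt{Q_j}$. Each blade is hit, since $\xi_{j+1}>y_{j+1}>0$ in (6). The final planar vector is thus independent of $\theta$ and smooth in $(\omega^2,\|x^\perp\|^2)$ near zero.

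If $\|x^\perp\|=\omega$, induction with (6) gives $\nu_jy_j=\omega$, hence $Q_j=y_j^2$, at every blade. The final point then has $\xi=y=1/R$. In general $\|x^\perp\|^2-\omega^2=\omega^2(\|z\|^2+v^2-1)$, which gives the error term. ∎

**Gates.** An *instruction* fixes $v$ and acts on $X$ by

$$(\theta,z)\mapsto(\theta,z)-\big(\ell(z)-g(v^2-1)\big)_+\,(1,e).$$

Here $g\ge0$, and $\ell$ is affine with linear part $\ell_0$ satisfying $\ell_0(e)=1$. Dividing $e$ by a positive constant and multiplying $\ell,g$ by it preserves the action on $z$. We always rescale so that $\|e\|\le0.1$.

**Lemma 3.** *Fix an instruction and a reference point $\bar X=(\bar\theta,\bar z)$. For small $\omega$ there is a disc, called a gate, with linear form $\xi$ and center $c=\{\xi=1,\ y=0,\ x^z=e,\ x^v=0\}$. It is symmetric in $x^v$ and lies in $\{|y|\le2,\ \|x-c\|\le0.3\}$. For $y=1$ and bounded $(X,v)$,*

$$\frac{\xi-\sqrt Q}{\omega}=\ell(z)-g(v^2-1)+O\big(\omega(|X-\bar X|^2+|v^2-1|)\big).\tag{7}$$

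*Its map therefore agrees with the instruction up to the error in (7).*

*Proof.* Define

$$\hat\ell=\ell_0(x^z)+\omega\ell(0)\,y,\qquad P=x^z-(\xi-y)e-\omega(\bar z-\bar\theta e)\,y,$$

$$Q=(\xi-\hat\ell)^2+\Gamma\|P\|^2+\Big(\Gamma+\frac{2g}\omega\Big)\big((x^v)^2-\omega^2y^2\big).$$

The linear maps $y,P,x^v$ are coordinates on $\mathbb R^n/\mathbb Rc$, and $\xi-\hat\ell=(1+O(\omega))y-\ell_0(P)$. For large $\Gamma$ and then small $\omega$,

$$Q\ge\tfrac14y^2+\tfrac\Gamma2\big(\|P\|^2+(x^v)^2\big).$$

So $Q$ has kernel $\mathbb Rc$. On the disc $|y|\le2$, $|t_0-\frac12|\le0.16$ and $x^z-e=P-ye+O(\omega)$, which gives the size bound. At $y=1$,

$$Q=\big(1+\omega(\theta-\ell(z))\big)^2+2g\omega(v^2-1)+O\big(\omega^2(|X-\bar X|^2+|v^2-1|)\big),$$

and (7) follows by taking the square root. Subtracting $\omega Sc$ preserves $y$ and $x^v$, and subtracts $S(1,e)$ from $X$. ∎

**The program.** Let $\varphi$ be affine in the registers other than $z_i$. Then $z_i\leftarrow\min(z_i,\varphi)$ and $z_i\leftarrow\max(z_i,\varphi)$ are instructions, and together they give $z_i\leftarrow\varphi$. Taking $\ell=z_i-1$ and $g=1$ gives $z_i\leftarrow\min(z_i,v^2)$.

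A continuous piecewise affine function with finitely many pieces is a maximum of minima of its pieces (Ovchinnikov, 2002), hence a difference of two maxima of affine functions. Since $n-3\ge16$, we have registers $w,w'\in\mathbb R^7$ and $u_1,u_2$. The program is:

1. Compute $(F_0(w),M\Delta(w))$ into $w'$, using $u_1,u_2$ for the two maxima in each coordinate.
2. Set $a_3'\leftarrow\max(a_3',2^{-N}s')$.
3. Set $u_1\leftarrow3$, then $u_1\leftarrow\min(u_1,v^2)$, then $u_1\leftarrow\max(u_1,2)$.
4. Set $w\leftarrow\big(w'+24L(u_1-2)e_h\big)/(2R)$, and set all other registers of $z$ to zero.
5. Apply the *seed* instruction $\ell=-20s$, $e=-e_0/20$, $g=0$.

Because $F^s\ge0$, the seed does nothing in exact arithmetic. The output is

$$z=\frac{F(w)+G(v)e_h}{2R},\qquad G(v)=24L\big(\min(v^2,3)-2\big)_+ .$$

Take one gate per instruction. Its reference point is the value of $X$ on reaching that instruction from the input $(X,v)=(0,1)$. Since $F(0)=0$, only the gate for line 2 depends on $N$. Dilate the gates to distinct rational levels of $\xi$ in $[1.02,1.06]$, decreasing in program order. They are then disjoint and lie in $\mathcal B$.

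**Guards.** Define $\rho\ge0$ by

$$\rho(X,v)^2=\frac{\|X\|^2}{L^2}+\frac{(v-b)^2}{(b-1)^2}.$$

The *guard* is the disc $\{y=1.08,\ \rho\le1\}$. Its map is

$$(X,v-b)\mapsto(X,v-b)/\min(1,\rho).$$

We also add its mirror image in $x^v=0$. Both lie in $\mathcal B$, above the gates. For $l=1,2,3$, put

$$\Omega_l=\Big\{\rho\le1+\frac l{8b}\Big\},\qquad U=\{1.07\le y\le1.09,\ (X,v)\in\Omega_1\},\qquad \Sigma=\{y=1.07\}.$$

On $\Omega_3$ we have $\|X\|\le2L$ and $\frac12\le v\le2b$.

**The world.** The blades, gates and guards form one *loop*, which lies in the shell $0.9<\|x\|<1.6$. Let $B=\Lambda^{3/2}$, and let $I$ be the least integer with $1.01^I\ge B$. The obstacles of $\mathcal W_N$ are $I$ loops, where loop $i=0,\dots,I-1$ is dilated by $2^i$. The seed of loop $i$ has thickness $1.01^i\sigma_0$. Every other disc has thickness $\sigma$. When discussing one loop we undo its dilation.

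### 4.4 One lap around the target

Put $\eta=L^{-3}$. The next lemma applies on any compact set of rays with $v>0$ that is fixed before $\omega$. We take it large enough to contain $\Omega_3$ and every ray that (8) allows for $(X,v)\in\Omega_3$ and $\delta\le1$.

**Lemma 4.** *There is $k_0>0$ such that the following holds in loop $i$, with*

$$\delta=(1.01^ik_0/k)^{2/3}.$$

*A trajectory starting on $\Sigma$ at $(X,v)$ passes the gates and the blades, and arrives above the guard on a ray $(X^-,v^-)$ with*

$$|X^--\tfrac12\hat w|+|v^--Rv|\le\eta\,(\delta+|X|^2+|v-1|).\tag{8}$$

*Here $\hat w=F(w)+Se_0+G(v)e_h$ for some $S\in[0,6\delta]$ with $F^s(w)+S\ge\delta$.*

*Proof.* Apply Lemma 1 to each disc in turn, stopping just below it. By Section 4.3, the ideal paths avoid the other discs.

The instructions are Lipschitz on bounded sets, uniformly in $\omega$. By induction along the program, the distance to each reference point is $O(|X|+|v-1|+\delta)$. The final value of $|z|$ obeys the same bound. The errors from Lemmas 2 and 3 therefore total $O(\omega(\delta+|X|^2+|v-1|))$, which is within (8) for small $\omega$.

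Let $\bar\kappa$ be the value of the seed's function $\kappa$ at its reference ray, represented with $y=1$. The seed converges to a disc as $\omega\to0$. For small $\omega$, therefore, $\kappa$ differs from $\bar\kappa$ by less than one percent on all rays that occur. Define $k_0$ by

$$k_0^{2/3}=0.99\cdot\frac{2R}{20\,\omega}\,\bar\kappa\,\sigma_0^{2/3}.$$

By (3) and (7), the seed adds $Se_0/(2R)$ to $z$, where $(\delta-F^s(w))_+\le S\le6\delta$ up to errors of the kind already counted. We move $S$ into this interval and absorb the difference in (8).

Every other finite-gain error is at most a constant times $(\sigma/k)^{2/3}$, plus $O(1/k)$. The constant does not depend on the thicknesses. These errors are an arbitrarily small multiple of $\delta$ once $\sigma/\sigma_0$ is small and $k$ is large. ∎

From here through Section 4.6, and in Appendix C, constants $C$ depend only on $n$ and the choices of Section 4.2.

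Call $(X,v)$ *aligned* if $|v-1|\le2bn(\delta+|X|^2)/L^2$. Call a pair $(X,X^+)$ a *turn* if

$$X^+=\mu\,\big(F(w)+Se_0+Ge_h+\varepsilon\big),\tag{9}$$

where $G\ge0$, $\ 0\le S\le6\delta$, $\ F^s(w)+S\ge\delta$, and

$$|\varepsilon|\le\frac{\delta+|X|^2}{L^2},\qquad \tfrac12\le\mu\le3,\qquad |\mu-1|\le C\,\frac{\delta+|X|^2+|X^+|^2}{L^2}.\tag{10}$$

**Lemma 5.** *In Lemma 4, let $(X,v)\in\Omega_3$ and $v\le\frac32$. The trajectory returns to $\Sigma$ at a ray $(X^+,v^+)$ within $\eta\delta$ of the image of $(X^-,v^-)$ under the guard's map.*

*If $\rho(X^-,v^-)>1$, then $v^+>2$. Otherwise $(X^+,v^+)$ is aligned, and if $(X,v)$ is aligned too, then $(X,X^+)$ is a turn with $G=G(v)$.*

*Proof.* By (8), $R/3\le v^-\le3R/2+1$. Thus $v^-<b$ and $\rho=\rho(X^-,v^-)\ge\frac15$, so Lemma 1 applies to the guard. Its error is below $\eta\delta$ as in the previous proof. If $\rho>1$, the map is the identity and $v^+>2$.

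If $\rho\le1$, the image lies on the part of the rim with $v<b$. There $0\le v-1\le b\|X\|^2/L^2$, which gives alignment. Put $\mu=1/(2\rho)$. For aligned $(X,v)$, (8) gives (9) with $|\varepsilon|\le6\eta(\delta+|X|^2)$. The bound on $\mu-1$ follows from (8), from $|X^-|\le|X^+|+\eta\delta$, and from

$$\rho^2=\frac{\|X^-\|^2}{L^2}+\Big(\frac12-\frac{v^--R}{b-1}\Big)^2 .\qquad∎$$

### 4.5 Convergence of the remaining trajectories

For large $k$ the spheres $\|x\|=0.85\cdot2^i$, $0\le i\le I$, are crossed only inward. We work inside the largest one. The hyperplane $x^v=0$ is invariant and has measure zero, so by symmetry we consider only $x^v>0$. Define

$$V(x)=x^v/\|x\|^2 .$$

**Lemma 6.** *Outside the sets $U$ of the $I$ loops, $\dot V\ge V/2$.*

*Proof.* From (2),

$$\frac{\dot V}V=1+\sum_i\frac{\|x_i\|^2-\|x-x_i\|^2}{2k\beta_i}-\frac1{x^v}\sum_i\lambda_ix_i^v .$$

Every obstacle has $r_i<\|x_i\|$. For an undilated blade these numbers are approximately $1$ and $\sqrt5/2$, and the other obstacles are much smaller. Each term of the first sum is therefore positive near its obstacle and $O(1/k)$ elsewhere.

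Only guards have $x_i^v\ne0$. A guard and its mirror image contribute

$$x_+^v\,\frac{\|x\|^2(\beta_--\beta_+)}{2k\,\beta_+\beta_-}$$

to the second sum. The polynomial $\beta_--\beta_+$ is divisible by $x^v$. Both $\beta_\pm$ are bounded below on $\{x^v\ge0\}\setminus U$. So the contribution is $O(x^v/k)$. ∎

**Lemma 7.** *The initial positions whose trajectories eventually remain in a set $U$ form a null set.*

*Proof.* See Appendix B. ∎

**Lemma 8.** *Almost every trajectory that does not converge to the target produces, in one of the loops, an infinite sequence $X_t$ with $|X_t|\le2L$ in which consecutive pairs are turns.*

*Proof.* The trajectory eventually stays in one shell. Since $\|x\|\le1/V$, Lemma 6 shows that it visits the set $U$ of that shell at arbitrarily late times. By Lemma 7 we may assume that it also leaves $U$. Near $\partial U$ the field is $-x+O(1/k)$, so on leaving it crosses $\Sigma$ on a ray in $\Omega_3$.

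Consider any such crossing $(X,v)$. We claim that $(X^-,v^-)\in\Omega_2$. Otherwise the trajectory passes the guard freely and makes a second lap, after which $v\ge R^2/3$. Then $V\ge\omega R^2/6$, whereas $V\le2b\omega$ on $U$. By Lemma 6 it never returns to $U$, a contradiction.

Hence $|X^-|\le2L$. This forces $v\le\frac32$, since $v>\frac32$ gives $G(v)\ge6L$ in (8). By Lemma 5 the next crossing is again in $\Omega_3$. Inductively, all later crossings lie in $\Omega_3$ and have $v\le\frac32$. The case $v^+>2$ of Lemma 5 thus never occurs. All crossings after the first are aligned, and consecutive ones form turns. ∎

### 4.6 Running the machine

In this section $L$ is large and $\delta$ is small. Call $w$ *fresh* if

$$0.99\,\delta\le s\le6.01\,\delta,\qquad |q/s|\le0.01,\qquad |a_i/s-1|\le0.01\quad(i=1,2,3).$$

Let $(\mathsf q_j,\alpha(j))$ be the configuration of the machine after $j$ steps.

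**Lemma 9.** *Let consecutive pairs in $X_0,\dots,X_j$ be turns, with $w_0$ fresh and $|X_j|\le\sqrt L$. Suppose that, for $t<j$, $w_t$ lies in a level 2 run cell and $|X_t|=|w_t|$. Then $w_j$ satisfies*

$$0.97\,\delta\Lambda^j\le s\le6.2\,\delta\Lambda^j,\qquad |q/s-\mathsf q_j|\le0.05,\qquad |a_i/s-2^{-\alpha_i(j)}|\le0.05 .$$

*Proof.* See Appendix C. ∎

**Lemma 10.** *If there is an infinite sequence of turns with $|X_t|\le2L$, then some marked step $j$ has $0.1<\delta\Lambda^j<10$.*

*Proof.* We first discard the coordinates outside $w$. Let $Y_t$ be their maximum modulus, and let $\hat w_t=F(w_t)+S_te_0+G_te_h$. By (9) and (10),

$$|\varepsilon_t|\le2(\delta+|X_t|)/L,\qquad Y_{t+1}\le3|\varepsilon_t| .$$

Also $|\hat w_t|\ge\max(\delta,\ c_1|w_t|-6\delta)$, so $|w_t|+\delta\le C|\hat w_t|$.

If $Y_t>|w_t|+\delta$, then $Y_{t+1}\le Y_t/2$, so this case cannot persist. If $Y_t\le|w_t|+\delta$, then $|\varepsilon_t|\le C|\hat w_t|/L$, and so

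$$|w_{t+1}|\ge|\hat w_t|/3\ge\max(\delta/3,\ Y_{t+1}).$$

After dropping finitely many terms we therefore have

$$|X_t|=|w_t|\ge\delta/3,\qquad |\varepsilon_t|\le8|w_t|/L .\tag{11}$$

Next we show that $w_t\in\mathcal G_2$ for all $t$. Suppose $\Delta(w_t)>\epsilon_0|w_t|$. By (11), the first six coordinates of $w_{t+1}$ are at most $C_2|w_t|$ in modulus, while

$$h_{t+1}\ge M\Delta(w_t)/4\ge2C_2|w_t| .$$

By (5), $\Delta(w_{t+1})\ge h_{t+1}/4=|w_{t+1}|/4$. Thus the supposition holds again, and $\Delta(w_{t+1})\ge2\Delta(w_t)$. This contradicts boundedness. So (4) gives $w_t\in\mathcal G_2$, and in particular $|\mu_t-1|\le C/L$.

Only the following transitions are now possible.

- From a run cell, $s$ at least doubles and the new point has $|p|<s$. It lies in a run or reset cell, and a reset cell is eventually reached.
- From a reset cell, the new point has $p\ge\frac13$ and $|s|\le C(\delta+1/L)$. It lies in the hold cell.
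- From the hold cell, $p$ at least halves. Since $p=|w|\ge\delta/3$ in that cell, the sequence eventually leaves it.

Consider a turn that leaves the hold cell. The inequality $p_{t+1}\le4s_{t+1}$ gives $p_t/\Lambda\le24\delta+40p_t/L$, so $p_t\le C\delta$. Hence $|\varepsilon_t|\le C\delta/L$. Since $F^s(w_t)=0$, we have $S_t\in[\delta,6\delta]$, and $w_{t+1}$ is fresh.

Let the next reset cell be reached $j$ turns later. By Lemma 9 its label is $\mathsf q_j$, so step $j$ is marked. There $0.8\le s\le8$, and Lemma 9 gives $0.1<\delta\Lambda^j<10$. ∎

**Lemma 11.** *If step $j$ is marked and $0.99\le\delta\Lambda^j\le1$, a nonempty open set of initial positions circulates in the loop forever.*

*Proof.* Start on $\Sigma$ at an aligned ray with $|X-e_p|\le0.01$. These rays have nonempty interior, and the flow is transverse to $\Sigma$ there. It suffices to show that the trajectory returns to this set.

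Suppose a crossing is aligned, with $w\in\mathcal G_1$ and $|X|=|w|$. Then $|v-1|\le C/L$ and $\rho(X^-,v^-)\le\frac12+C/L$. By Lemma 5 the next crossing is aligned, and the two form a turn with $G=0$ and $F^h(w)=0$. We check by induction that these conditions persist.

During the first $j$ turns we claim that $0.98\le p_t\Lambda^t\le1.02$. The relative error in one update of $p$ is at most $C(\delta/p_t+p_t)/L$, and these errors sum to at most $C/L$. The other coordinates of $X_{t+1}$ are at most $7\delta+Cp_t/L$ in modulus. For $t+1<j$ this is below $p_{t+1}/10$, so the sequence stays in the level 1 hold cell.

At time $j$ the point is fresh and $p\le1.04\,\delta$. The coordinate $h$ and those outside $w$ are at most $C\delta/L$. The point is thus in the level 1 run cell of the initial configuration.

After each further turn from a run cell, $p$, $h$ and the coordinates outside $w$ are at most $Cs/L$. By Lemma 9 the next $j-1$ points are in level 1 run cells, because they have $s\le6.2/\Lambda$. The following point has $0.96\le s\le6.2$ and a marked state, so it is in a level 1 reset cell. One more turn gives $|X-e_p|\le C(\delta+1/L)\le0.01$. ∎

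### 4.7 Choosing the workspace

Choose $\bar k\ge k_0$ so that all the lemmas hold for $k>\bar k$.

Let $\bar x$ be an obstacle point farthest from the target. It lies on a blade of the outermost loop and does not depend on $N$: before dilation, the blades reach approximately $\sqrt{7/3}>1.52$, while the gates and guards stay below $1.52$. If $c$ is the center of that blade, then $\bar x^\top(\bar x-c)>0$. By (2),

$$k\,x^\top\dot x=-k\|x\|^2+\sum_i\frac{\|x\|^2}{2\beta_i}\,x^\top(x-x_i),$$

and the sum tends to $+\infty$ as $x$ approaches $\bar x$ radially from outside.

Give $\mathcal X$ a rational radius so slightly larger than $\|\bar x\|$ that, for every $k\le\bar k$, the field points outward somewhere on $\partial\mathcal X$. These gains are not admissible. For large $k$ the field points inward on all of $\partial\mathcal X$. Choose $j_0$ so that this holds for $k\ge k_{j_0}$, and so that $k_{j_0}>\bar k$.

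Let $k\in[k_j,k_{j+1}]$ with $k>\bar k$. Some loop $i$ has $1.01^ik_j\le k\le1.01^{i+1}k_j$, and in that loop $0.99\le\delta\Lambda^j\le1$. If step $j$ is marked, Lemma 11 applies. This proves part 1.

Now let $j\ge j_0$, and suppose $k\in[k_j,k_{j+1}]$ is not admissible. Lemmas 8 and 10 give a loop $i$ and a marked step $j'$ with

$$\tfrac1{32}<1.01^ik_{j'}/k<32 .$$

Since $1\le1.01^i<B$ and $B>32$, this forces $|j'-j|\le1$. This proves part 2.

All data are algebraic. They depend on $N$ only through the explicit formula for the gate of line 2, which is continuous up to $2^{-N}=0$. The remaining constants form a fixed finite list. This completes the proof of Theorem 1. ∎

## 5 Consequences for Gain Tuning

### 5.1 Proof of Corollary 1

A machine can recover its input. Starting from $(i,0,0)$, it empties the first counter into both others. It then empties the third into the first, decrementing the second each time. The result is

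$$(\min(i,N),\ i-\min(i,N),\ 0).$$

Repeating this for $i=1,2,\dots$ until the second counter is nonzero yields $N$. With $N$ moved to the third counter as a loop index, the machine then computes $2^N$.

Two counters started at $(2^N,0)$ can simulate any Turing machine on input $N$ (Minsky, 1967, Ch. 14). Let our machine simulate the $N$th program in an effective list of programs that control a lamp, initially lit. Mark the states used for decoding and those in which the lamp is lit. By Theorem 1, $\mathcal W_N$ is navigable exactly when finitely many steps are marked.

For (a), use a program that simulates the given Turing machine and turns the lamp off permanently when it halts. If it halts after $T$ steps, then at least the first $T$ steps are marked. If it never halts, all steps are marked.

A function $f$ violating (b) would, by (a), give a computable bound on halting times. This is impossible.

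For (c), having finitely many marked steps is a $\Sigma_2^0$ property. Finiteness of a recursively enumerable set is $\Sigma_2^0$-complete (Soare, 1987, Ch. IV). It reduces to our property by turning the lamp off and flashing it once for each new element enumerated.

For (d), let the lamp alternate forever, staying off for at least three steps each time. ∎

### 5.2 Targets in general position

Assumption 2 of KPR keeps the target off the maximum margin hyperplanes between neighboring obstacles. A guard and its mirror image violate it. However, our results also hold under that assumption, provided the $A_i$ need only be approximately normalized and the workspace may be an ellipsoid.

In Section 4 the potential enters only as a common factor of the $\lambda_i$. The proof is unchanged if $f_0$ is replaced by a sufficiently close quadratic form: $\kappa$ changes arbitrarily little, the hyperplane $x^v=0$ stays invariant, and its two sides are treated separately. Since (1) commutes with linear changes of coordinates, Theorem 1 holds, with the Euclidean potential, for the images of our worlds under any rational linear map close to the identity.

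Fix two obstacles $\mathcal O_i,\mathcal O_l$, and let $H_i$ be the support function of $\mathcal O_i-x_i$. Their maximum margin hyperplane depends analytically on the inner product. Every linear form $\nu$ with $\max_{\mathcal O_i}\nu<\min_{\mathcal O_l}\nu$ defines it for some inner product, with offset

$$\tfrac12\big(\nu(x_i+x_l)+H_i(\nu)-H_l(\nu)\big).$$

If this vanished for all such $\nu$, it would vanish identically by analyticity. Its odd and even parts would then give $\mathcal O_l=-\mathcal O_i$. Only opposite blades have opposite centers, and their shapes differ because the $\nu_j$ differ.

So an open dense set of linear maps moves all these hyperplanes off the target, in any one of our worlds. Choose such a map for the limit world. It and all nearby maps work for all large $N$. A further small perturbation handles the finitely many remaining $N$, so the margins are uniform in $N$.

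## 6 Conclusions

In dimension at least 19, the curvature corrected dynamics can revisit obstacles forever at every large gain, so the acyclic ordering used by KPR does not exist in general. Sufficient conditions for navigation remain possible. However, every decidable sufficient condition must miss some navigable world, and no computable rule selects a working gain for all navigable worlds. Bounding the number of obstacles, their eccentricity and their clearance by the constants of our construction does not change this.

Those constants are very large, and the simulation relies on exact placement of the obstacles. We leave open whether navigability is decidable in dimensions two and three, and whether it is decidable for generic worlds.

## Appendix A. Proof of Lemma 1

We reduce the motion to a scalar penalized reflection problem. The exponent $2/3$ is familiar from passage through a fold in singular perturbation theory (Mishchenko and Rozov, 1980), but we derive the bounds directly. Notation is local to this appendix.

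Let $x$ be the starting point, $\xi=\xi(x)$ and $\chi=\sqrt{Q(x)}$. Let $\|\cdot\|_\sigma$ be the norm whose unit ball, translated to $c$, is the obstacle. Let $r$ and $\lambda$ be the obstacle's largest semiaxis and its coefficient in (2). Along the trajectory define

$$m=\exp\int_0^t\Big(1-\sum_i\lambda_i\Big),\qquad Y=m\,x(t),\qquad u=1+\int_0^tm .$$

Then $dY/du=-\sum_i\lambda_ix_i$ and $dm/du=1-\sum_i\lambda_i$. Put $S(u)=\int_1^u\lambda$. While $u$ is bounded and the trajectory keeps a fixed distance from the other obstacles,

$$Y=x-Sc+O(1/k),\qquad m=u-S+O(1/k).$$

Set $P=\|Y-mc\|_\sigma$ and $\psi(u)=u-\|x-uc\|_\sigma$. The definition of $\lambda$ gives

$$\frac{dS}{du}=\frac{a}{k\,(P-m)},\qquad a=\frac{\|Y\|^2}{r^2(P+m)},\qquad 0<P-m=S-\psi+O(1/k).\tag{A.1}$$

Explicitly,

$$\psi(u)=u-\sqrt{\frac{(u-\xi)^2}{\sigma^2}+\frac{\chi^2}{1-\sigma^2}} .$$

This function is strictly concave. Its maximum is $\psi_*=\xi-\chi$, attained at $u_*=\xi+\sigma^2\chi/(1-\sigma^2)$, where

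$$H:=-\tfrac12\psi''(u_*)=\frac{(1-\sigma^2)^2}{2\sigma^2\chi}.$$

**Following the path.** Let $\bar S(u)=\max(0,\max_{[1,u]}\psi)$. The curve $(x-\bar Sc)/(u-\bar S)$ is radial where $\bar S$ is constant, and lies on the obstacle's boundary elsewhere. For small $\sigma$ it is close to the ideal path. It crosses the stopping level transversally at some $u_1>u_*$.

While $S-\bar S$ is small, (A.1) is valid and $a$ is bounded. Since $P-m>0$ and $S$ increases, $S\ge\bar S-O(1/k)$. Whenever $S\ge\bar S+k^{-1/2}$, we have $dS/du=O(k^{-1/2})$. As $\bar S$ is nondecreasing, $S=\bar S+O(k^{-1/2})$. By continuation this holds beyond $u_1$. In particular, $a$ converges uniformly to a continuous positive function $\bar a(u)$ as $k\to\infty$.

**The overshoot.** Define $d_0$ by $d_0^{3/2}=\bar a(u_*)/(k\sqrt H)$. For fixed $\tau>0$, the substitution $u-u_*=\zeta\sqrt{\tau d_0/H}$ and dominated convergence give

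$$\int_1^{u_1}\frac{a\,du}{k\,\big(\tau d_0+\psi_*-\psi(u)+O(1/k)\big)}=\Big(\frac\pi{\sqrt\tau}+o(1)\Big)d_0 .\tag{A.2}$$

The interval $[u_*,u_1]$ contributes half of this. Replacing $u_1$ by the true stopping time $u_1+o(1)$ changes neither statement.

Once $S$ exceeds $(\psi_*)_++d_0$, its remaining increase is bounded by (A.2) with $\tau=1$. Its final value is therefore at most $(\psi_*)_++4.2\,d_0$.

Suppose the final value were at most $\psi_*+1.2\,d_0$. Since $S(u_*)\ge\psi_*-O(1/k)$, the half integral with $\tau=1.2$ would make it at least $\psi_*+1.4\,d_0$, a contradiction.

Finally, let $r_0$ be the largest semiaxis of the disc. As $\sigma\to0$, uniformly on the compact set,

$$\frac{\bar a(u_*)}{\sigma\sqrt H}\ \longrightarrow\ \kappa(x)^{3/2}:=\frac{\sqrt{2\chi}\,\|T(x)\|^2}{r_0^2\,\big(\chi+\min(\xi,\chi)\big)} .$$

So $d_0/d\to1$, and (3) holds for small $\sigma$. ∎

## Appendix B. Proof of Lemma 7

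Preimages of null sets under the flow are null. It therefore suffices to treat points whose whole forward trajectory lies in $U$.

Near the guard, (2) reads $\dot x=-x+\lambda(x-c)+E(x)/k$, with $E$ smooth and independent of $k$. Use the inner product $\langle\cdot,\cdot\rangle$ that makes the guard a unit ball, with norm $\|\cdot\|_\sigma$. Then $\|c\|_\sigma=1/\sigma$. Write $x=c+e^u\mathbf n$, with $u>0$ and $\|\mathbf n\|_\sigma=1$. On $U$ we have $e^u\le1/(50\sigma)$. Multiplying the field by $e^u$ gives

$$\mathbf n'=\Pi_{\mathbf n}(-c+E/k),\qquad u'=\Psi:=(\lambda-1)e^u+\langle-c+E/k,\mathbf n\rangle,$$

where $\Pi_{\mathbf n}$ is the projection orthogonal to $\mathbf n$.

Take a spherical cap $\mathcal K$ around $\sigma c$. Choose it so small that the region

$$\mathcal R=\{1<e^u\le1/(50\sigma),\ \mathbf n\in\mathcal K\}$$

stays away from the other obstacles and has $\|x-c\|\le\|c\|/40$.

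We have $\langle\mathbf n,c\rangle'=-\|\Pi_{\mathbf n}c\|_\sigma^2+O(1/k)$. So if $\mathbf n$ is ever outside $\mathcal K$, it ends up in $-\mathcal K$ and stays there. There $u'$ is bounded below by a positive constant, and the trajectory leaves $U$. Trajectories that remain in $U$ thus remain in $\mathcal R$.

Let $\zeta$ be the component of $\mathbf n$ orthogonal to $c$. The region $\mathcal R$ is convex in $(u,\zeta)$, and

$$\zeta'=\sigma^{-1}\sqrt{1-\|\zeta\|_\sigma^2}\;\zeta+O(1/k),$$

where the error is $O(1/k)$ in $C^1$. Since $\lambda=\|x\|^2/(kr^2(e^{2u}-1))$,

$$\partial_u\log(\lambda e^u)=\frac{2x^\top(x-c)}{\|x\|^2}-\coth u\le-\frac12 .$$

Hence $\partial_u\Psi\le-(1+\lambda)/2$ and $\|\partial_\zeta\Psi\|_\sigma\le C(1+\lambda)$, with $C$ independent of $k$.

For two trajectories in $\mathcal R$, put $D_u=|u_1-u_2|$ and $D_\zeta=\|\zeta_1-\zeta_2\|_\sigma$. Let $\bar\lambda$ be the mean of $\lambda$ on the segment joining them in the coordinates $(u,\zeta)$. Then

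$$D_u'\le(1+\bar\lambda)\big(CD_\zeta-\tfrac12D_u\big),\qquad D_\zeta'\ge\frac{D_\zeta}{2\sigma}-\frac Ck\,D_u .$$

For large $k$ the cone $D_u\le2CD_\zeta$ is forward invariant, and inside it $D_\zeta$ grows exponentially. Two distinct points with the same $u$ therefore cannot both remain in $U$. The set of points that remain in $U$ is measurable, so it is null by Fubini's theorem. ∎

## Appendix C. Proof of Lemma 9

We use induction on $j$. The case $j=0$ is freshness. By the induction hypothesis, for $t<j$ the cell containing $w_t$ carries the label of the true configuration, so $F$ applies the correct machine step. Also

$$0.97\,\delta\Lambda^t\le s_t\le C\Lambda^{t-j},\qquad |X_t|\le Cs_t .$$

From (10),

$$\frac{S_t}{\Lambda s_t}\le6.2\,\Lambda^{-t-1},\qquad \frac{|\varepsilon_t|}{\Lambda s_t}\le\tau_t:=\frac CL\,(\Lambda^{-t}+\Lambda^{t-j}),\qquad \sum_{t<j}|\mu_t-1|\le\frac CL .$$

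Multiplying the updates of $s$ gives

$$1-C/L\le\frac{s_j}{s_0\Lambda^j}\le1.007+C/L,$$

which proves the first bound.

The factor $\mu_t$ does not affect ratios. Adding $S_te_0+\varepsilon_t$ to $F(w_t)$ changes $q/s$ by at most $6.2J/\Lambda+C\tau_t\le0.05$. Since $F$ writes the new state exactly, this proves the second bound.

In $F(w_t)$ the ratio $a_i/s$ lies in $[-0.4,1.4]$, so the same addition changes it by at most $9\Lambda^{-t-1}+C\tau_t$. Let $E_t$ be the error $|a_i/s-2^{-\alpha_i(t)}|$ at time $t$. Taking a maximum with $2^{-N}$ is 1-Lipschitz and reproduces the capacity rule. Therefore

$$E_{t+1}\le2^{-d_i(t)}E_t+9\Lambda^{-t-1}+C\tau_t .$$

The sum of the increments from time $t$ to time $j$ is at least $-(j-t)$. It is also at least $\alpha_i(j)-\alpha_i(t)\ge-t$. An error present at time $t$ is thus magnified by at most $2^{\min(t,\,j-t)}$, and

$$E_j\le0.01+9\sum_{t\ge1}(2/\Lambda)^t+C/L\le0.05 .\qquad∎$$
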